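# A sharp forgetting law for online learners with finitely many states

Claude

*Autonomous unpublished manuscript*

## Abstract

An online learner with finitely many states must eventually forget every example it has seen. We ask how much information a learner with $M$ states, fed a Poisson stream of random bits, can keep about one example of age $t$. An entropy argument gives at most $(\log M)/t$ nats. Stronger limits, developed for complex synapses, restrict how the state is read. We place no restriction on the reader and show that the optimum is
$$(1+o(1))\,\frac{\log M-\frac15\log t}{t}$$
for all ages that are superpolynomial in $\log M$ and at most $M^{5/2-\varepsilon}$. At $t=M^{5/2}$ this law ends abruptly. From there on the optimum is $\min\{M^{5/4}t^{-3/2},M^3t^{-2}\}$, up to a factor $O(\log^{5/4}M)$. Consequently, $N$ independent synapses can reach memory lifetime $N^{1-o(1)}$ with $N^{2/5+o(1)}$ states each, and the exponent $2/5$ is optimal. The usual limit for binary weights calls for $\sqrt N$ states.

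## 1 Introduction

A continual learner of finite precision stores each new example by disturbing its record of the old ones. Three lines of research measure the damage. The first treats a synapse as a Markov chain driven by random plasticity events, and designs chains that forget slowly (Amit and Fusi, 1994; Fusi et al., 2005; Benna and Fusi, 2015). The second proves sum rules, in which the memory of a recurrent system, added over all ages, is bounded by its size (Jaeger, 2002; Ganguli et al., 2008; Dambre et al., 2012). The third asks how well a finite-state machine can learn a global property of its stream, such as the bias of a coin (Hellman and Cover, 1970; Braverman et al., 2020).

Lahiri and Ganguli (2013) posed the frontier problem: among all synapses with $M$ states, how strong can the memory of age $t$ be? They considered $N$ synapses with weights $\pm1$ and a fixed linear readout. They proved that the area under the signal-to-noise curve is at most $\sqrt N(M-1)$, and derived a late-time envelope of order $\sqrt N M/t$. This is the source of the commonly quoted lifetime limit $O(M\sqrt N)$ (Fusi, 2021).

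That envelope does not bound what the state actually knows. It concerns one kind of readout, and the passage from area to envelope needs a hypothesis on the shape of the curve. A recent formalization assumes a nonnegative mixture of decaying exponentials (arXiv:2612.13325). For arbitrary readouts, the same work proves a sum rule with right-hand side of order $\log M$. To our knowledge, entropy bounds of this kind are the best available limits on the information held at a given age, and their tightness has remained open.

We determine this information frontier. Its leading term has a simple explanation. A stored summary is useful only if the reader can tell which examples it describes, so the learner must time itself. A stochastic timer with $n$ states measures a delay $t$ to within about $w=t/\sqrt n$ (Aldous and Shepp, 1987). Summaries must therefore describe blocks of $w$ examples, and adding up a block takes about $\sqrt w$ states. Balancing timer against counter gives $n=\sqrt w=t^{2/5}$, at a cost of $\frac25\log t$ nats. Half of this can be recovered, because the moment at which the timer starts can carry $\log(t/w)=\frac15\log t$ nats about the input.

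We make three contributions. First, we prove that every learner pays the remaining $\frac15\log t$, and we construct one that pays no more to leading order. Second, we locate the end of this regime at $t=M^{5/2}$ and find the exact exponents beyond it. Third, we deduce the optimal lifetime exponent for a population of synapses under any decoder. A logarithmic gap remains beyond $M^{5/2}$, and we do not treat ages polynomial in $\log M$.

Sections 2 and 3 define the frontier and relate it to other measures of memory. Sections 4 and 5 prove the upper bounds. Section 6 gives the constructions and assembles the main result, Theorem 5.

## 2 Finite-state learners and their information curves

Logarithms are natural. The letters $c,C$ denote positive universal constants that may change from line to line. Throughout, $M\ge2$ and $\lambda=\log(eM)$.

**Definition 1.** A **learner** is a pair of stochastic matrices $P^+,P^-$ on at most $M$ states. Independent uniform signs arrive at the times of a rate-one Poisson process, and a sign $\pm$ updates the state by $P^\pm$. Put $P=(P^++P^-)/2$ and $Q=P-\mathrm{Id}$. The learner starts in a stationary law $\pi$ of $Q$, receives a tagged uniform sign $X$ at time $0$, and is in state $S_t$ at time $t$.

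**Definition 2.** The **information curve** of a learner is the mutual information $I(t)=I(X;S_t)$. The **information frontier** $I^*(M,t)$ is the supremum of $I(t)$ over all learners.

The closed class containing $S_t$ is independent of $X$, so $I(t)$ is an average over closed classes. We may therefore assume that $Q$ is irreducible.

Write $\langle u\rangle=\sum_i\pi_iu_i$, and let $\|u\|_p$ be the norm of $L^p(\pi)$. Let $\mu=\pi(P^+-P^-)/2$. Since $\pi\pm\mu\ge0$, and $(P^+-P^-)/2$ has zero row sums and is dominated entrywise by $P$,
$$|\mu u|\le\|u\|_1,\qquad |\mu u|\le\sum_{i,k}\pi_iP_{ik}|u_k-u_i|.\tag{1}$$

Given $X=\pm1$, the state $S_t$ equals $j$ with probability $\pi_j(1\pm g_t(j))$, where
$$g_t(j)=\mu v_t^j,\qquad v_t^j(i)=(e^{tQ})_{ij}/\pi_j.$$
We have $0\le v^j_t\le1/\pi_j$, $\langle v^j_t\rangle=1$, and $\sum_j\pi_jv^j_t(i)=1$. Set $\chi(t)=\|g_t\|_2$ and
$$\psi(x)=\tfrac12(1+x)\log(1+x)+\tfrac12(1-x)\log(1-x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}.$$

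**Lemma 1 (Basic properties).**

1. $I(t)=\langle\psi(g_t)\rangle$ and $\chi(t)^2/2\le I(t)\le\chi(t)^2$.
2. Both $I$ and $\chi$ are nonincreasing, and they decay exponentially for each fixed learner.
3. For $0<a\le1$, the learner $(1-a)\mathrm{Id}+aP^\pm$ has the curve $a\chi(at)$ in place of $\chi(t)$.

*Proof.*

1. The identity is the definition of mutual information. The series gives $x^2/2\le\psi(x)\le x^2$ on $[-1,1]$.
2. We have $\langle g_0\rangle=0$ and $g_t=e^{tQ^*}g_0$, where $Q^*_{jk}=\pi_kQ_{kj}/\pi_j$ is an irreducible generator with stationary law $\pi$. Apply Jensen's inequality and convergence to equilibrium.
3. Both $\mu$ and $Q$ are multiplied by $a$. ∎

## 3 Connections between information and other measures of memory

Three other measures are in common use.

**Signal-to-noise ratio.** Run $N$ independent copies of the learner, with tagged signs $X^1,\dots,X^N$, and give state $j$ a real weight $f(j)$. The signal is the mean of the overlap $\sum_aX^af(S_t^a)$. The noise is the standard deviation of the overlap with a fresh random pattern.

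**Fisher memory.** Give $X$ mean $b$, and take the Fisher information of $S_t$ about $b$ at $b=0$. This is the analogue of the memory curve of Ganguli et al. (2008).

**Recognition.** A decoder sees all $N$ states and a pattern. It must decide whether the pattern is the tagged one or a fresh one.

**Lemma 2 (Equivalence of the measures).**

1. The largest signal-to-noise ratio over all weights $f$ is $\sqrt N\chi(t)$.
2. The Fisher memory is $\chi(t)^2$.
3. The smallest sum of the two recognition error probabilities lies between $1-\sqrt{NI(t)/2}$ and $8/(NI(t))$.

*Proof.*

1. The ratio is $\sqrt N\langle g_tf\rangle/\|f\|_2$. Apply Cauchy–Schwarz.
2. The law of $S_t$ is $\pi(1+bg_t)$.
3. The relative entropy between the hypotheses is $NI(t)$, so Pinsker's inequality gives the lower bound. For the upper bound take $f=g_t$. The overlap has mean $N\chi^2$ or $0$ and variance at most $N\chi^2$. Threshold halfway and apply Chebyshev's inequality. ∎

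## 4 Dissipation inequalities for nonreversible chains

We follow the decrease of two quantities: entropy, and the concave curve of Lovász and Simonovits (1990). Sorting the states and accounting for the flow across each cut also underlies the area bound of Lahiri and Ganguli (2013), and is related to the weight lemma of Braverman et al. (2014). Here we use it to limit both sensitivity to the input and the precision of internal clocks.

Label the states so that a given vector $u$ has $u_1\ge\dots\ge u_M$, and define
$$x_l=\sum_{i\le l}\pi_i,\qquad r_l=-\sum_{i\le l}\pi_i(Qu)_i.$$
Thus $r_0=r_M=0$. Let $L(x)$ and $r(x)$ be the piecewise linear functions on $[0,1]$ with values $\sum_{i\le l}\pi_iu_i$ and $r_l$ at $x_l$.

**Lemma 3 (Cuts).** The following hold for any irreducible generator $Q$ with stationary law $\pi$.

1. For $1\le l<M$ and $z\in[u_{l+1},u_l]$, we have $r_l=\sum\pi_iQ_{ik}|u_k-z|$. The sum is over ordered pairs with exactly one index at most $l$.
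2. $\pi_l|(Qu)_l|\le\sum_{k\ne l}\pi_lQ_{lk}|u_k-u_l|\le r_{l-1}+r_l$.
3. Along $u_s=e^{sQ}u_0$, we have $\partial_sL_s(x)=-r_s(x)\le0$ outside a discrete set of times.

*Proof.* Let $F$ be convex, with subgradient $F'_i$ at $u_i$. Since $\pi Q=0$,
$$-\sum_i\pi_iF_i'(Qu)_i=\sum_{i\ne k}\pi_iQ_{ik}\big[F(u_k)-F(u_i)-F'_i(u_k-u_i)\big].\tag{2}$$

1. Take $F(y)=(y-z)_+$ and $F'_i=\mathbf 1\{i\le l\}$.
2. Apply part 1 to the cuts $l-1$ and $l$ with $z=u_l$, and keep the terms with $i=l$.
3. The coordinates of $u_s$ are analytic in $s$, so their order is locally constant outside a discrete set. Differentiate there. ∎

Define the time-smoothing operator and the perspective of $\psi$ by
$$A_\omega=\int_0^\infty\omega e^{-\omega h}e^{hQ}\,dh,\qquad \Psi(m,x)=m\,\psi(x/m)\quad(|x|\le m).$$
The matrix $A_\omega$ is stochastic, preserves $\pi$, and commutes with $Q$. The function $\Psi$ is convex and homogeneous, hence subadditive. It is nonincreasing in $m$.

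**Lemma 4 (Nonnegative solutions).** Let $u_s=e^{sQ}u_0$, where $u_0\ge0$ and $m=\langle u_0\rangle\le1$. Let $\Lambda\ge1$, $H=\log(e\Lambda)$, and $\omega,h>0$. Integrals below are over $s\in(0,\infty)$.

1. $\int\Psi\big(\langle u_s\wedge\Lambda\rangle,\mu(u_s\wedge\Lambda)\big)\,ds\le m\log\Lambda+1$.
2. $|\mu(A_\omega u_s-\Lambda)_+|\le3\omega\,\#\{i:(A_\omega u_s)_i>\Lambda\}$.

If in addition $u_0\le\Lambda$, then:

3. $\int(\mu u_s)^2ds\le2mH$.
4. $\int\sum_i\pi_i^2\,(u_{s+h}(i)-u_s(i))^2ds\le4hH$.
5. $\int|\mu u_s|^{3/2}ds\le C\sqrt M H$.
6. $\int(\mu A_\omega u_s)^2ds\le8M^2\omega H$.

*Proof.* We may assume $m>0$, so that $u_s>0$ for $s>0$.

**Part 1.** Let $\phi(y)=y\log y$. Its Bregman divergence is
$$\beta(a,b)=\int_{a\wedge b}^{a\vee b}\frac{|b-y|}{y}\,dy\ \ge\ \frac{(b-a)^2}{2(a\vee b)}.$$
Put $\bar u=u_s\wedge\Lambda$. Subadditivity of $\Psi$, Jensen's inequality, and the tangent bound for $\phi$ give, in that order,
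$$\Psi(\langle\bar u\rangle,\mu\bar u)\le\Big\langle\frac{\phi(P^+\bar u)+\phi(P^-\bar u)}2-\phi(P\bar u)\Big\rangle\le\langle P\phi(\bar u)-\phi(P\bar u)\rangle\le D(s),$$
where $D(s)=\sum_{i,k}\pi_iP_{ik}\beta(\bar u_i,\bar u_k)$.

Let $F$ equal $\phi$ on $[0,\Lambda]$ and continue along its tangent afterwards. The integral formula shows that the Bregman divergence of $F$ at $(u_i,u_k)$ is at least $\beta(\bar u_i,\bar u_k)$. By (2), $D\le-\frac d{ds}\langle F(u_s)\rangle$. Since $F(y)\le y\log(e\Lambda)$,
$$\int D\,ds\le m\log(e\Lambda)-m\log m\le m\log\Lambda+1\le H.\tag{3}$$

**Part 2.** Put $\tilde u=A_\omega u_s$. Then $Q\tilde u=\omega(\tilde u-u_s)\le\omega\tilde u$. Sorting $\tilde u$, its cut values satisfy
$$r_{l-1}-r_l\le\omega\pi_l\tilde u_l.\tag{4}$$
Summing from $r_M=0$ gives $r_l\le\omega$ for every $l$.

Suppose that $d\ge1$ coordinates exceed $\Lambda$, and apply (1) to $(\tilde u-\Lambda)_+$. Each source $i\le d$ contributes at most $2\omega$, by Lemma 3.2. The other sources together contribute at most $r_d$, by Lemma 3.1. The total is at most $3\omega d$. The case $d=0$ is trivial.

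**Part 3.** Now $u_s\le\Lambda$ at all times. Combine part 1 with $\Psi(m,x)\ge x^2/(2m)$.

**Part 4.** Sort $u_s$ and define $G(s)=\sum_l\pi_lu_l(r_{l-1}+r_l)$. For $x\le x_l$ we have $u_l\le\min(\Lambda,1/x)$. Therefore
$$G(s)\le2\int_0^1\min(\Lambda,1/x)\,r_s(x)\,dx.$$
Lemma 3.3 gives $\int r_s(x)\,ds\le L_0(x)\le1$, so
$$\int G\,ds\le2H.\tag{5}$$
By Lemma 3.2, $\sum_i|\frac d{ds}(\pi_iu_s(i))^2|\le2G(s)$. Use $(a-b)^2\le|a^2-b^2|$ for $a,b\ge0$, and integrate.

**Part 5.** Write $\Delta=|u_k-u_i|$ and $\beta=\beta(u_i,u_k)$. Split the sum in (1) into $V_1$, over pairs with $u_k\le2u_i$, and the remainder $V_2$.

On the first set $\Delta^2\le4\beta u_i$, so $\Delta^3\le(4\beta)(\pi_iu_i\Delta)(1/\pi_i)$. Hölder's inequality with weights $\pi_iP_{ik}$, Lemma 3.2, and $\sum_{i,k}P_{ik}\le M$ give $V_1^3\le4DGM$.

On the second set $\Delta\le\min(4\beta,u_k)$, so $V_2\le\min(4D,1)$. Hence $|\mu u_s|^{3/2}\le C(\sqrt{MDG}+D)$. Integrate using (3), (5), and Cauchy–Schwarz.

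**Part 6.** Form $G$ from the solution $\tilde u_s=A_\omega u_s$, which also satisfies (5). By (4),
$$r_l^2=\sum_{i>l}(r_{i-1}-r_i)(r_{i-1}+r_i)\le\omega G.$$
By (1) and Lemma 3.2, $|\mu\tilde u_s|\le2M\sqrt{\omega G}$. Square and integrate. ∎

We need a similar bound on how quickly the posterior bias $g_s$ can move.

**Lemma 5 (Signed solutions).** Let $W_j$ be the total variation of $s\mapsto g_s(j)|g_s(j)|^3$ on $[t,\infty)$. Then
$$\sum_j\pi_j^2W_j\le16\chi(t)^4.$$

*Proof.* Apply Lemma 3 to $Q^*$ and $g_s$. Since $\langle g_s\rangle=0$, we have $L_s\ge0$. Also $g_l\le L_s(x)/x$ for $x\le x_l$. Thus
$$\sum_{l:\,g_l>0}4\pi_l^2g_l^3|\dot g_l|\le8\int_0^1\frac{L_s^3}{x^3}\,r_s\,dx=-2\frac d{ds}\int_0^1\frac{L_s^4}{x^3}\,dx.$$
Cauchy–Schwarz gives $L_t(x)^2/x\le\chi(t)^2$. Hardy's inequality gives $\int_0^1(L_t/x)^2dx\le4\chi(t)^2$. The positive coordinates therefore contribute at most $8\chi(t)^4$. Repeat the argument for $-g_s$. ∎

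## 5 Limits on the information curve

Put $H_j=\log(e/\pi_j)$, so that $\sum_j\pi_jH_j\le\lambda$. Lemma 4.1, applied to $v^j$ with $\Lambda=1/\pi_j$, recovers the entropy bound in the form
$$\int_0^\infty\psi(g_s(j))\,ds\le H_j,\qquad tI(t)\le\lambda.\tag{6}$$

To improve it, we show that very large values of $v^j$ contribute almost nothing. They occupy few states on average, so they move slowly, so they respond weakly to the input.

**Theorem 1.** For every learner and $1\le t\le M^5$,
$$tI(t)\le\log M-\tfrac15\log t+10\log\lambda+C.$$

*Proof.* Set
$$\nu=t^{1/5}\lambda^{-10},\qquad\Lambda=M/\nu\ge1,\qquad\omega=\nu\lambda^{14}/t.$$
We must show that $tI(t)\le\log\Lambda+C$. If $\nu<2$, this follows from (6). We therefore assume $\nu\ge2$, which gives $\omega\ge2/t$.

**1. Discarding atypical final states.** Define
$$\rho_j(s)=\frac{e^{-s/t}}{\Lambda}\sum_iv^j_s(i).$$
Then $\sum_j\pi_j\int_0^\infty\rho_j\le t\nu$. Call $j$ *good* if $\pi_j\ge1/(M\lambda)$ and $\int_0^\infty\rho_j\le t\nu\lambda$.

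The other states have total mass $b\le2/\lambda$. By Jensen's inequality they contribute at most $b\log(eM/b)\le3$ to $\sum_j\pi_jH_j$. Fix a good $j$, note that $H_j\le2\lambda$, and write $v=v^j$ and $\rho=\rho_j$.

**2. The high part moves slowly.** Let $y_s=(v_s-\Lambda)_+$. For $s\le t$, its support has at most $e\rho(s)$ states. Jensen's inequality gives $e^{hQ}y_s\ge y_{s+h}$. Since $e^{hQ}$ preserves means,
$$\|e^{hQ}y_s-y_s\|_1=2\langle(y_s-e^{hQ}y_s)_+\rangle\le2\langle(y_s-y_{s+h})_+\rangle.$$
By Cauchy–Schwarz on the support of $y_s$, the last expression is at most
$$2\sqrt{e\rho(s)}\,\Big(\sum_i\pi_i^2(v_s(i)-v_{s+h}(i))^2\Big)^{1/2}.$$
Its integral over $s\in[0,t/\lambda]$ is at most $C\lambda\sqrt{t\nu h}$, by Lemma 4.4. Average over $h$ with density $\omega e^{-\omega h}$. We obtain a time $\sigma\le t/\lambda$ such that
$$\|A_\omega y_\sigma-y_\sigma\|_1\le C\lambda^2\sqrt{\nu/(\omega t)}=C\lambda^{-5}.\tag{7}$$

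**3. Decomposing the solution.** Write $v_{\sigma+s}=a_s+u_s+z_s$, where
$$a_s=e^{sQ}(v_\sigma\wedge\Lambda),\qquad u_s=e^{sQ}A_\omega y_\sigma,\qquad z_s=e^{sQ}(y_\sigma-A_\omega y_\sigma).$$
Here $a_s\le\Lambda$ and $\langle a_s\rangle+\langle u_s\rangle=1$. Put $\gamma_s=\mu(a_s+(u_s\wedge\Lambda))$, which lies in $[-1,1]$ by (1). Monotonicity and subadditivity of $\Psi$, followed by Lemma 4.1 for $a$ and for $u$, give
$$\int_0^\infty\psi(\gamma_s)\,ds\le\log\Lambda+2.\tag{8}$$

**4. Bounding the remainder.** We have $g_{\sigma+s}(j)-\gamma_s=\mu z_s+\mu(u_s-\Lambda)_+$.

The positive and negative parts of $z_0$ are bounded by $1/\pi_j$ and have mean at most $1$. Applying Lemma 4.3 to each and using (7) gives $\int(\mu z_s)^2ds\le C\lambda^{-4}$.

For the other term, use Lemma 4.2 and $u_s\le A_\omega v_{\sigma+s}$. When $\sigma+s\le t$,
$$|\mu(u_s-\Lambda)_+|\le\frac{3\omega}\Lambda\sum_iu_s(i)\le3e\,\omega\int_0^\infty\omega e^{-\omega h/2}\rho(\sigma+s+h)\,dh,$$
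where we used $\omega\ge2/t$. The kernel $\omega e^{-\omega h/2}$ has squared $L^2$ norm $\omega$. By Young's convolution inequality, the square of the right side has integral at most
$$C\omega^3(t\nu\lambda)^2=C\,\frac{\nu^5\lambda^{44}}t=C\lambda^{-6}.$$
Combining the two terms,
$$\int_0^{t-\sigma}(g_{\sigma+s}(j)-\gamma_s)^2ds\le C\lambda^{-4}.\tag{9}$$

**5. Returning to information.** For $x,y\in[-1,1]$ and $0<\delta<1$,
$$\psi(x)\le\psi(y)+2\sqrt\delta\,x^2+(x-y)^2/\delta^2.\tag{10}$$
If $|x-y|>\delta$, this follows from $\psi\le1$. Otherwise convexity gives
$$\psi((1-\delta)x)\le(1-\delta)\psi(y)+\delta\,\psi\big((1-\delta)(x-y)/\delta\big)\le\psi(y)+(x-y)^2/\delta.$$
The series for $\psi$ and the bound $1-(1-\delta)^{2k}\le\sqrt{2k\delta}$ give $\psi(x)-\psi((1-\delta)x)\le2\sqrt\delta x^2$. This proves (10).

Take $\delta=\lambda^{-2}$. By (8), (9), and $\int g_s(j)^2ds\le2H_j\le4\lambda$, every good $j$ satisfies
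$$\int_{t/\lambda}^t\psi(g_s(j))\,ds\le\log\Lambda+C.$$
Average over $j$, using (6) for the discarded states. Since $I$ is nonincreasing, $(1-1/\lambda)\,tI(t)\le\log\Lambda+C$. Finally, $tI(t)/\lambda\le1$ by (6). ∎

At later ages the information falls far below this bound.

**Theorem 2.** For every learner and $t>0$,
$$I(t)\le\chi(t)^2\le C\min\Big\{\frac{(M\lambda)^{5/4}}{t^{3/2}},\ \frac{M^3\lambda}{t^2}\Big\}.$$

*Proof.* Fix $t,\omega>0$ and define
$$\tilde g_s(j)=\int_0^\infty\omega e^{-\omega h}g_{s+h}(j)\,dh=\mu A_\omega v^j_s,\qquad \eta_j(s)=g_s(j)-\tilde g_s(j).$$
Lemma 4.6 and monotonicity of $\chi$ give
$$t\chi(2t)^2\le16M^2\omega\lambda+2\sum_j\pi_j\int_t^{2t}\eta_j^2\,ds.\tag{11}$$
For real $a,b$ we have $|a-b|^4\le8\big|a|a|^3-b|b|^3\big|$. Hence $\int_t^\infty|g_{s+h}(j)-g_s(j)|^4ds\le8hW_j$, and Jensen's inequality gives
$$\int_t^\infty\eta_j^4\,ds\le8W_j/\omega.\tag{12}$$

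**The bound $M^3\lambda/t^2$.** By (12), $\int_t^{2t}\eta_j^2\le\sqrt{8tW_j/\omega}$. Lemma 5 gives $\sum_j\pi_j\sqrt{W_j}\le4\sqrt M\chi(t)^2$. With $\omega=2^{15}M/t$, inequality (11) becomes
$$\chi(2t)^2\le CM^3\lambda/t^2+\chi(t)^2/8.$$
The number $Z=\sup_tt^2\chi(t)^2$ is finite by Lemma 1. It satisfies $Z\le CM^3\lambda+Z/2$, which proves the bound.

**The bound $(M\lambda)^{5/4}/t^{3/2}$.** Lemma 4.5 and Minkowski's inequality give $\int|\eta_j|^{3/2}\le C\sqrt MH_j$. Interpolating with (12),
$$\int_t^\infty\eta_j^2\le C(\sqrt MH_j)^{4/5}(W_j/\omega)^{1/5}.$$

We also have $\sum_j\pi_j^{3/4}H_j\le CM^{1/4}\lambda$. Indeed, states with $\pi_j\ge M^{-2}$ have $H_j\le2\lambda$, and $\sum_j\pi_j^{3/4}\le M^{1/4}$. Every other state contributes at most $C\sqrt{\pi_j}\le C/M$. Hölder's inequality and Lemma 5 now give
$$\sum_j\pi_jH_j^{4/5}W_j^{1/5}\le\Big(\sum_j\pi_j^2W_j\Big)^{1/5}\Big(\sum_j\pi_j^{3/4}H_j\Big)^{4/5}\le C\chi(t)^{4/5}M^{1/5}\lambda^{4/5}.$$
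Substituting in (11) and optimizing over $\omega$,
$$t\chi(2t)^2\le C\inf_{\omega>0}\big[M^2\lambda\omega+M^{3/5}\lambda^{4/5}\chi(t)^{4/5}\omega^{-1/5}\big]\le C(M\lambda)^{5/6}\chi(t)^{2/3}.$$
Thus the finite number $Z'=\sup_tt^{3/2}\chi(t)^2$ satisfies $Z'\le C(M\lambda)^{5/6}(Z')^{1/3}$. This gives $Z'\le C(M\lambda)^{5/4}$. ∎

## 6 Learners that attain the frontier

### 6.1 Writing in bursts

The first learner waits until a short stretch of input matches one of its codewords. It then stores that codeword and starts a timer. Waiting for rare inputs is a device of Hellman and Cover (1970), and encoding by the positions of rare large pulses is familiar from communication at low rates (Verdú, 1990).

**Theorem 3.** Fix $\varepsilon>0$. If $M\to\infty$, $\log t/\log\log M\to\infty$, and $t\le M^{5/2-\varepsilon}$, then
$$tI^*(M,t)\ge(1-o(1))\big(\log M-\tfrac15\log t\big).$$

*Proof.* Fix $\theta>0$ and a small $\delta\in(0,1/10)$. Set
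$$w=t^{4/5},\quad k=\lceil t^\delta\rceil,\quad n=\lceil t^{2/5+\delta}\rceil,\quad q=\frac n{(1+\delta)t},\quad R=\lfloor Mt^{-2/5-3\delta}\rfloor.$$
For $\delta$ small in terms of $\varepsilon$, we have $R\ge1$. Durations below count examples.

**1. Blocks.** During a block, each sign is added to a counter that starts at zero and is kept modulo $2n+1$ in $[-n,n]$. Independently, each example causes a tick with probability $k/w$. The block ends at the $k$th tick. It is *marked* if the counter is then at least $\theta\sqrt w$.

Blocks are independent and have mean length $w$. By the central limit theorem, the marking probability $p$ tends to $p_\theta=\Pr(\mathcal N(0,1)\ge\theta)$.

**2. The codebook.** Let $d_B=\lfloor(B+1)p\rfloor$, which is a mode of the binomial law with parameters $B,p$. Let $B$ be the smallest integer with $\binom B{d_B}\ge Rt^{1/5-\delta}$, and write $d=d_B$. Then $B\to\infty$ and $B=O_\theta(\log M)=t^{o(1)}$.

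Passing from $B-1$ to $B$ multiplies this binomial coefficient by at most $B$. Hence $\binom Bd\le BRt^{1/5-\delta}$. Also, $\binom Bd\le(eB/d)^d$ gives
$$d\ge(1-o(1))\,\frac{\log M-(\frac15+4\delta)\log t}{\log(e/p_\theta)}.\tag{13}$$
Choose any $R$ distinct $d$-element subsets of $\{1,\dots,B\}$ as codewords.

**3. The learner.** An *attempt* consists of $B$ blocks, and succeeds if its set of marked blocks is a codeword. During an attempt the learner stores the block number, the tick count and the counter. It also stores the marks so far if they agree with some codeword, and a failure symbol otherwise.

After a failed attempt it starts another. After a success it holds the codeword through $n$ timer stages, advancing with probability $q$ per example. It then starts a new attempt.

For large $t$, the number of states is at most $Bk(2n+1)(R+1)+nR\le M$. Since $d$ is a mode, an attempt succeeds with probability
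$$\alpha\ge\frac R{(B+1)\binom Bd}\ge\frac{t^{-1/5+\delta}}{B(B+1)}.$$
The learner regenerates at the end of each hold. By Wald's identity, the mean cycle length is $Bw/\alpha+n/q=(1+\delta+o(1))t$.

**4. The readout.** Let $f$ be the indicator of the following states. The learner is holding a codeword at timer stage $l$, and for some block $b$ in that codeword,
$$Bw+l/q-t\in[(b-1+\delta)w,\ (b-\delta)w].$$
The left side estimates the position of the tagged example within the successful attempt. Each stage lasts $1/q=o(w)$ examples on average, and $Bw=o(t)$. Therefore
$$\langle f\rangle=(1+o(1))\,\frac{(1-2\delta)\,dw}{(1+\delta)\,t}.\tag{14}$$

**5. The correlation.** Call a cycle *regular* if three conditions hold:

- In the successful attempt, block $b$ ends within $\delta w/4$ of position $bw$, for every $b$.
- Every block sum in that attempt has absolute value at most $n$.
- Every step spent in timer stage $l$ is within $\delta w/4$ of position $l/q$ in the hold, for every $l$.

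The block boundaries and timer positions are sums of independent geometric variables, with standard deviations at most $wt^{-\delta/2+o(1)}$. The block sums have standard deviation $\sqrt w\le nt^{-\delta}$. By Bernstein's inequality and a union bound, a cycle is irregular with probability $\exp(-t^{\Omega(1)})$. Conditioning an attempt on success costs only a factor $1/\alpha\le t$, so it does not affect this estimate.

The number $K$ of examples in $(0,t]$ is independent of the signs and the learner's coins. It satisfies $|K-t|\le t^{3/5}$ except with probability $\exp(-t^{\Omega(1)})$. Fix such a $K$.

By the cycle formula for stationary regenerative processes, $\mathbb E[Xf(S_t)\mid K]$ is an expected sum over one cycle, divided by the mean cycle length. The sum runs over the steps at which $f=1$, and each term is the sign received $K$ steps earlier.

In a regular cycle, that earlier sign lies in a marked block of the successful attempt. The block has length at most $(1+\delta)w$ and sum at least $\theta\sqrt w$. Condition on all ticks, timer coins and block sums. These determine regularity and the values of $f$, and they leave the signs within each block exchangeable. Each term therefore has conditional mean at least $\theta/((1+\delta)\sqrt w)$.

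Irregular cycles contribute negligibly by Cauchy–Schwarz, since the hold length has second moment $O(t^2)$. Thus
$$\mathbb E[Xf(S_t)]\ge(1-o(1))\,\frac{\theta\,\langle f\rangle}{(1+\delta)\sqrt w}.$$
Lemmas 1 and 2 and equation (14) give
$$tI(t)\ge\frac{t\,(\mathbb E[Xf(S_t)])^2}{2\langle f\rangle}\ge(1-o(1))\,\frac{1-2\delta}{(1+\delta)^3}\,\frac{\theta^2d}2.$$

Insert (13), and then let $\delta\to0$ and $\theta\to\infty$. We have $\theta^2/(2\log(e/p_\theta))\to1$. The term $4\delta\log t$ causes a relative error $O(\delta)$, because $\log t\le\frac52\log M$. ∎

### 6.2 Writing into the phase of a clock

The second learner runs around a cycle many times. On each turn it crosses a counter, and the signs it receives there advance or delay its phase. A chain of states acts as an amplifier in much the same way in kinetic schemes (Owen and Horowitz, 2021).

**Theorem 4.** For all $M\ge2$ and $t\ge M^{5/2}$,
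$$I^*(M,t)\ge c\min\{M^{5/4}t^{-3/2},\ M^3t^{-2}\}.$$

*Proof.* Let $\chi^*(t)$ be the supremum of $\chi(t)$ over learners. By Lemma 1 it suffices to bound $\chi^*(t)^2$. The same lemma shows that $\chi^*$ is nonincreasing and $t\chi^*(t)$ is nondecreasing.

The learner that stores the latest sign has $\chi(t)=e^{-t}$. Hence $\chi^*(t)\ge1/(et)$ for $t\ge1$, which handles bounded $M$. We may assume that $n=\lfloor M/2\rfloor$ is large.

**1. The learner.** Put $\tau=n(n+1)$ and $T=\tau\sqrt n$. States $0,\dots,n-1$ form a counter: a plus sends $i$ to $i+1$, and a minus sends it to $\max(i-1,0)$. States $n,\dots,2n-1$ form a timer: either sign sends $i$ to $i+1$ modulo $2n$ with probability $n/T$.

Let $J=1/(\tau+T)$. Balancing flows gives $\pi_i=2J(n-i)$ on the counter and $\pi_i=JT/n\le1/n$ on the timer. The counter has total mass $J\tau\le n^{-1/2}$.

**2. Eigenfunctions.** For complex $|z|\le\sqrt n/4$, put $\zeta=z/T$, so that $\tau|\zeta|\le1/4$. With $\xi_{-1}=\xi_0=1$, the equation $Q\xi=\zeta\xi$ on the counter reads
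$$\xi_{i+1}-\xi_i=2\zeta\sum_{l=0}^i\xi_l\qquad(0\le i<n).\tag{15}$$
Induction gives $|\xi_i|\le e^{i(i+1)|\zeta|}\le2$ for $i\le n$. Substituting into (15) gives $|\xi_i-1|\le2\tau|\zeta|\le1/2$. Substituting again gives $\xi_n=1+z/\sqrt n+O(|z|^2/n)$.

On the timer, $\xi_{n+l}=\xi_n(1+z/n)^l$. The solution closes up around the cycle if, for an integer $h$,
$$n\log(1+z/n)+\log\xi_n=2\pi\mathrm ih.$$
The left side is analytic and equals $(1+n^{-1/2})z+O(|z|^2/n)$.

For $1\le h\le\sqrt n/32$, apply Rouché's theorem on a circle of radius $Ch^2/n$ about $2\pi\mathrm ih/(1+n^{-1/2})$. We obtain an eigenpair $(\zeta_h,\xi^h)$ with
$$|\zeta_h|\ge h/T,\qquad\operatorname{Re}\zeta_h\ge-Ch^2/(nT).$$

**3. Coupling to the input.** By (15) and $\operatorname{Re}\xi_l\ge1/2$, the real part of $(\xi^h_{i+1}-\xi^h_{i-1})/\zeta_h$ is at least $2i+1$. Therefore
$$|\mu\xi^h|=J\Big|\sum_{i<n}(n-i)(\xi^h_{i+1}-\xi^h_{i-1})\Big|\ge J|\zeta_h|\,\frac{n^3}3\ge\frac{ch}{n^2}.$$

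**4. Near orthogonality.** On the timer,
$$\xi^h_{n+l}=e^{2\pi\mathrm ihl/n}\exp\big((1-l/n)\log\xi^h_n\big),\qquad|\log\xi_n^h|\le1.$$
Let $f=\sum_{h\le k}a_h\xi^h$, where $k\le\sqrt n/32$. Expand the second exponential in its power series and use orthogonality of the discrete Fourier basis term by term. This shows that the timer contributes at most $e^2\sum_h|a_h|^2$ to $\|f\|_2^2$. The counter contributes at most $4kn^{-1/2}\sum_h|a_h|^2$. Hence $\|f\|_2^2\le C\sum_h|a_h|^2$.

**5. Choosing the age.** Let $t_k=nT/k^2$, which has order $n^{7/2}/k^2$. Take $a_h$ to be the complex conjugate of $e^{\zeta_ht_k}\mu\xi^h$. The inequality $|\mu e^{tQ}f|\le\chi(t)\|f\|_2$ holds for complex $f$, so
$$\chi(t_k)^2\ge c\sum_{h\le k}|a_h|^2\ge ck^3n^{-4}\ge cM^{5/4}t_k^{-3/2}.$$

If $M^{5/2}\le t\le t_1$, some admissible $k$ has $t\le t_k\le Ct$, and monotonicity of $\chi^*$ finishes the proof. If $t\ge t_1$, then $\chi^*(t)^2\ge(t_1/t)^2\chi(t_1)^2\ge cM^3/t^2$. ∎

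### 6.3 The frontier

Theorems 1–4 together give the main result.

**Theorem 5 (The information frontier).**

1. Fix $\varepsilon>0$. If $M\to\infty$, $\log t/\log\log M\to\infty$, and $t\le M^{5/2-\varepsilon}$, then
$$I^*(M,t)=(1+o(1))\,\frac{\log M-\frac15\log t}t.$$
2. For $M\ge2$ and $t\ge M^{5/2}$, put $\Phi=\min\{M^{5/4}t^{-3/2},M^3t^{-2}\}$. Then
$$c\,\Phi\le I^*(M,t)\le C(\log M)^{5/4}\,\Phi.$$

*Proof.* Part 1 follows from Theorems 1 and 3, since its numerator is at least $\frac12\log M$. Part 2 follows from Theorems 2 and 4. ∎

The transition is discontinuous. At $t=M^a$, the ratio $tI^*/\log M$ tends to $1-a/5>1/2$ for $0<a<5/2$, and to zero for $a>5/2$.

By Lemma 2, the natural lifetime of a population of $N$ independent learners is $t_{\max}=\sup\{t:NI^*(M,t)\ge1\}$.

**Corollary 1 (Optimal lifetime).** Fix $b>0$ and let $M=\lceil N^b\rceil$. As $N\to\infty$,
$$\frac{\log t_{\max}}{\log N}\longrightarrow\min\Big\{\frac12+\frac{3b}2,\ \ \frac23+\frac{5b}6,\ \ 1\Big\}.$$
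If $b>2/5$, then $t_{\max}=(b-\frac15+o(1))\,N\log N$.

*Proof.* The frontier is nonincreasing in $t$. Evaluate Theorem 5 and (6) at $t=N^a$, with $a$ slightly above and slightly below the claimed exponent. For the last statement, evaluate Theorem 5.1 at constant multiples of $N\log N$. ∎

## 7 Extensions

*Richer examples.* Let the examples be independent draws from any distribution, and let $X$ be a balanced binary feature of an example, such as its label. Averaging the update rule given $X=\pm1$ produces a learner in our sense. Conversely, a learner may ignore everything except $X$. Theorem 5 therefore holds unchanged for the information retained about that feature.

*Detailed balance.* Suppose that $Q$ is reversible. Since $\langle Qu\rangle=0$, we have $r_l\le\|Qu\|_1/2$, and so (1) and Lemma 3.2 give $|\mu u|\le(M-1)\|Qu\|_1$. The spectral theorem gives $\|Qe^{tQ}f\|_2\le\|f\|_2/(et)$. Hence $I(t)\le(M-1)^2/(et)^2$, and the lifetime limit $O(M\sqrt N)$ holds for every decoder. The larger exponents in Corollary 1 require irreversible dynamics.

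*Exactly known delays.* The proof of Theorem 3 also works when age is an exact number of examples. The upper bounds use Poisson arrivals, because a deterministic cycle counts examples without error. We do not determine the frontier in that setting.

## 8 Conclusions

A finite-state learner cannot spend all of its entropy on remembering, because it must also record when its memories were formed. The optimal price of this bookkeeping is $\frac15\log t$ nats to leading order, and it can be paid up to ages of about $M^{5/2}$. Older examples leave traces of order $M^{5/4}t^{-3/2}$ and then $M^3t^{-2}$, up to logarithms. Removing those logarithms, and describing the transition window around $M^{5/2}$, remain open.
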